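# A SHARP THRESHOLD FOR UNIFORM FLUCTUATION BOUNDS IN THE SPLIT COMMON NULL POINT AND FIXED POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong, Nguyen and Nguyen gave strong convergence theorems for a Mann–Halpern method and its viscosity version. We determine when their conclusion can be strengthened to a bound on the number of $\varepsilon$-fluctuations that is uniform over all normalized problems. We assume that the anchoring weights $\alpha_n$ decrease to zero and are not summable, that the resolvent parameters are monotone and bounded away from zero, and that the Mann weights are bounded away from one. A uniform bound then exists if and only if $\inf_n\alpha_{n+\lceil1/\alpha_n\rceil}/\alpha_n>0$ and both resolvent parameters approach finite limits at the rate $O(\sqrt{\alpha_n})$. Otherwise, finite-dimensional linear problems produce arbitrarily many fluctuations of size $1/2$. If $\alpha_n=1/(n+1)$, one resolvent parameter is $1+(n+1)^{-q}$ with $0<q<1/2$, and the other parameters are constant, then the worst-case number of fluctuations of a fixed small size in $N$ steps has the exact order $N^{1/2-q}$.

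**Keywords.** Split common null point problem; Halpern iteration; Fluctuation bound; Resolvent parameter; Lower bound.

## 1. Introduction

Throughout, $A$ and $B$ are maximal monotone operators on real Hilbert spaces $H_1$ and $H_2$, the operator $T:H_1\to H_2$ is bounded and linear, and $S:H_1\to H_1$ is nonexpansive. The split common null point problem [4] asks for a zero of $A$ whose image under $T$ is a zero of $B$. With a fixed point constraint added, the task is to find a point of
$$\Omega=A^{-1}0\cap T^{-1}(B^{-1}0)\cap\operatorname{Fix}(S).$$

In 2020, Truong, Nguyen and Nguyen [17] proposed the method
$$\begin{aligned}V_n&=S\big(I-\delta T^*(I-J^B_{\gamma_n^B})T\big)J^A_{\gamma_n^A},\\ x_{n+1}&=\beta_nx_n+(1-\beta_n)\big[\alpha_nf(x_n)+(1-\alpha_n)V_nx_n\big],\end{aligned}\tag{1.1}$$
where $J_\gamma^A=(I+\gamma A)^{-1}$ and $f$ is a constant mapping or a contraction. Their Theorems 3.1 and 3.2 assert strong convergence when $\Omega\neq\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$ and $0<\delta\|T\|^2<2$. Little is asked of the resolvent parameters: they must be bounded away from zero, and $\gamma^A_{n+1}-\gamma^A_n$ must tend to zero.

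These theorems admit no uniform rate of convergence. If $A=B=0$, $f\equiv x_0\ne0$ and $S$ is a plane rotation through a small angle, the iterates stay near $x_0$ for as long as one likes before tending to $0$. One may still hope to bound the number of times that the iterates move by $\varepsilon$. Kohlenbach and Safarik [11] studied the place of such *fluctuation bounds* between rates of convergence and the weaker rates of metastability.

Jones, Ostrovskii and Rosenblatt [8] obtained fluctuation bounds for the ergodic averages of a linear nonexpansive operator, which are Halpern iterates; see also [1]. For nonlinear Halpern, proximal and viscosity methods, rates of metastability are given in [5, 6, 9, 10]. Such rates do not decide whether a fluctuation bound exists. Sharp thresholds for convergence itself, for related methods with resolvent parameters tending to zero, appear in [19].

We settle the question for (1.1) with monotone $\alpha_n$, $\gamma_n^A$ and $\gamma_n^B$. The main finding is a threshold inside the range of parameters allowed in [17]: a uniform fluctuation bound requires each resolvent parameter to be within $O(\sqrt{\alpha_n})$ of a finite limit. Together with a condition on $\alpha_n$ alone, this is necessary and sufficient (Theorem 3.1). Theorem 3.2 gives the exact growth of the number of fluctuations beyond the threshold, for $\alpha_n=1/(n+1)$ and a power-law parameter. Section 4 treats special split problems, and Section 5 lists concrete parameter choices.

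Informally, the square root arises as follows. The mapping $S$ and a resolvent can contain opposite rotations of size almost $\sqrt{\alpha_n}$ without damping the iterates. A change of the parameter by $\Delta$ leaves a net rotation of size almost $\Delta\sqrt{\alpha_n}$, and this overcomes the anchor when $\Delta\gg\sqrt{\alpha_n}$.

## 2. Preliminaries

We fix $c\in[0,1)$, $\theta\in[1,2)$ and parameter sequences with the following properties:

P1) each of $\{\gamma_n^A\}$ and $\{\gamma_n^B\}$ is monotone, in either direction, and bounded below by $r>0$;

P2) $\lambda_n:=1-\beta_n\in(0,1]$ and $\lambda:=\inf_n\lambda_n>0$;

P3) $\{\alpha_n\}\subset(0,1]$ is nonincreasing, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

A problem consists of the spaces and the data $A,B,S,T,f,\delta,x_0$, where $f$ is $c$-Lipschitz, $\delta>0$ and $\delta\|T\|^2\le\theta$. It is *normalized* if the closed unit ball $K$ around some $p\in\Omega$ contains $x_0$ and $f(K)$. Any problem with $\Omega\neq\emptyset$ becomes normalized when lengths are divided by a positive number $R\geq\max\{\|x_0-p\|,\|f(p)-p\|/(1-c)\}$. This scaling does not change the parameters.

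A sequence has $k$ *fluctuations of size $\varepsilon$* if there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_k<j_k$ with $\|x_{j_l}-x_{i_l}\|\ge\varepsilon$ for every $l$. Let $\Phi(\varepsilon)$ be the supremum of such $k$ over the sequences (1.1) of all normalized problems. Define $\Phi_N(\varepsilon)$ in the same way, using only indices at most $N$.

We use two standard facts [2]: $J_a^A$ and $I-J_a^A$ are firmly nonexpansive, and the resolvent identity gives
$$\|J^A_{a'}x-J^A_ax\|\le|1-a'/a|\,\|x-J_a^Ax\|.\tag{2.1}$$

**Lemma 2.1.** *Consider a normalized problem. For $a,b\ge r$, put $U_b=I-\delta T^*(I-J_b^B)T$, $V_{a,b}=SU_bJ_a^A$ and*
$$\rho_{a,b}(x)=\big(\|x-J_a^Ax\|^2+\delta\|(I-J_b^B)TJ_a^Ax\|^2\big)^{1/2}.$$
*Then $V_{a,b}$ is nonexpansive and maps $K$ into itself. Moreover, for $x\in K$ and $a',b'\ge r$,*

i) $(2-\theta)\rho_{a,b}(x)^2\le\|x-p\|^2-\|V_{a,b}x-p\|^2\le2\|x-V_{a,b}x\|$;

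ii) $\|V_{a',b'}x-V_{a,b}x\|\le\frac2r(|a-a'|+|b-b'|)\rho_{a,b}(x)$.

*Proof.* Firm nonexpansiveness gives
$$\|U_by-U_by'\|^2\le\|y-y'\|^2-\delta(2-\theta)\|(I-J_b^B)Ty-(I-J_b^B)Ty'\|^2$$
and $\|J_a^Ax-p\|^2\le\|x-p\|^2-\|x-J_a^Ax\|^2$. These imply everything except ii). With $y=J_a^Ax$, we have
$$\|V_{a',b'}x-V_{a,b}x\|\le\|J_{a'}^Ax-y\|+\delta\|T\|\,\|J^B_{b'}Ty-J_b^BTy\|.$$
Now ii) follows from (2.1) and $\delta\|T\|\le\sqrt{2\delta}$. □

The next lemma concerns Browder's approximants [3]. Its first step is Halpern's argument [7], used quantitatively in [9]. The passage to contractions follows the idea of Suzuki [15] and Kohlenbach and Pinto [10].

**Lemma 2.2.** *Let $V:K\to K$ be nonexpansive, let $f:K\to K$ be $c$-Lipschitz, and let $1>t_1>t_2>\dots>0$. Define $z_k\in K$ by $z_k=t_kf(z_k)+(1-t_k)Vz_k$. For $\eta\in(0,1)$, let $j$ be the least positive integer with $c^j\le\eta/4$. Then the positive integers split into at most*
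$$\Lambda(\eta)=\big(1+64(1-c)^{-2}\eta^{-2}\big)^j$$
*intervals, on each of which $\{z_k\}$ has diameter at most $\eta$.*

*Proof.* For $u\in K$, let $Z_k=Z_k(u)$ solve $Z_k=t_ku+(1-t_k)VZ_k$. The mapping $u\mapsto Z_k(u)$ is nonexpansive, and $(I-V)Z_k=s_k(u-Z_k)$ with $s_k=t_k/(1-t_k)$. For $k<l$, the monotonicity of $I-V$ gives
$$(s_k-s_l)\langle u-Z_k,Z_k-Z_l\rangle\ge s_l\|Z_k-Z_l\|^2\geq0.$$
Hence $\|Z_k-Z_l\|^2\le\|Z_l-u\|^2-\|Z_k-u\|^2$. Put $\sigma=(1-c)\eta/4$. Since $\|Z_l-u\|\le2$, any interval of indices splits into at most $1+4/\sigma^2$ subintervals on which $Z_k$ stays within $\sigma$ of its first value.

Suppose that $\|z_k-w\|\le R$ on an interval, where $w\in K$. Since $z_k=Z_k(f(z_k))$, we have $\|z_k-Z_k(f(w))\|\le cR$ there. After the above subdivision with $u=f(w)$, the points $z_k$ of each subinterval lie within $cR+\sigma$ of a point of $K$. Start with $w=p$ and $R=1$. After $j$ rounds, the radius is at most $c^j+\sigma/(1-c)\le\eta/2$. □

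**Lemma 2.3.** *Suppose that $\alpha_{n+\lceil1/\alpha_n\rceil}\ge\kappa\alpha_n$ for all $n$, where $\kappa\in(0,1)$. Then $\alpha_{n+1}\ge\kappa\alpha_n$. For $\mu\in(0,1]$, $\nu=\mu\kappa/\log(1/\kappa)$ and $m\le n$,*
$$\prod_{i=m}^{n-1}(1-\mu\alpha_i)\le3(\alpha_n/\alpha_m)^\nu.$$

*Proof.* The first assertion follows from P3). Put $n_0=m$ and $n_{j+1}=n_j+\lceil1/\alpha_{n_j}\rceil$. The sum of $\alpha_i$ over each $[n_j,n_{j+1})$ is at least $\kappa$. If $n_J\le n<n_{J+1}$, then the product is at most $e^{-\mu\kappa J}$, while $\alpha_n\ge\kappa^{J+1}\alpha_m$. □

Our counterexamples imitate a scalar recursion. For real numbers $\omega_n$, put $\chi_n=(1+i\omega_n)^{-1}$ and
$$\zeta_0=1,\qquad\zeta_{n+1}=\beta_n\zeta_n+\lambda_n[\alpha_n+(1-\alpha_n)\chi_n\zeta_n].\tag{2.2}$$
Then $|\zeta_n|\le1$ and
$$\zeta_{n+1}-\zeta_n=\lambda_n(\chi_n-1)\zeta_n+\lambda_n\alpha_n(1-\chi_n\zeta_n).\tag{2.3}$$

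**Lemma 2.4.** *Suppose that $\omega_n\ge0$ for $m\le n<N$ and*
$$|\zeta_m-1|+2\sum_{n=m}^{N-1}(\alpha_n+\omega_n^2)\le\tfrac14.$$
*Then $\zeta_m,\dots,\zeta_N$ has at least $\lfloor\frac\lambda4\sum_{n=m}^{N-1}\omega_n\rfloor$ fluctuations of size $1$.*

*Proof.* By (2.3), $|\zeta_{n+1}-e^{-i\lambda_n\omega_n}\zeta_n|\le2(\alpha_n+\omega_n^2)$. Thus $|\zeta_n-e^{-i\varphi_n}|\le1/4$, where $\varphi_n=\sum_{j=m}^{n-1}\lambda_j\omega_j$. The increments of $\varphi_n$ are at most $1/2$. We can therefore select the stated number of consecutive intervals over each of which $\varphi_n$ increases by an amount in $[\pi,\pi+1/2]$. Over each of them, $\zeta_n$ moves by at least $2\cos(1/4)-1/2>1$. □

Regard $\mathbb C^{d+1}$ as a real Hilbert space and let $u=(1,0,\dots,0)$. If $P$ and $D$ are Hermitian matrices, then $iP$ and $iD$ are skew, hence maximal monotone. Given positive numbers $\gamma_n$, a *test sequence* is defined by
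$$x_0=u,\qquad x_{n+1}=\beta_nx_n+\lambda_n[\alpha_nu+(1-\alpha_n)V_nx_n],$$
where one of the following two orders is used for all $n$:
$$V_n=(I+iP)^{-1}(I+i\gamma_nD)^{-1}\quad\text{or}\quad V_n=(I+i\gamma_nD)^{-1}(I+iP)^{-1}.\tag{2.4}$$

The next lemma is the main construction. It shows that two fixed matrices can turn a small monotone drift of $\gamma_n$ into a prescribed rotation speed. It uses the classical representation of a sum of simple fractions as the Schur complement of an arrowhead matrix.

**Lemma 2.5.** *Let $E\subset\mathbb R$ be a closed half-line, let $F:E\to\mathbb R$ be continuous with a finite limit at infinity, and let $\eta>0$. There is $\sigma>0$ with the following property. Suppose that $\{\gamma_n\}$ is positive and monotone, $m\le N$, $\Delta\ne0$, and*
$$h_n:=\frac{\gamma_n-\gamma_m}{\Delta}\in E\quad(0\le n\le N),\qquad\sqrt{\alpha_N}\Big(1+\frac{\gamma_m}{|\Delta|}\Big)\le\sigma.\tag{2.5}$$
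*Then there are Hermitian matrices $P,D$ such that both test sequences satisfy $\|x_n-\zeta_nu\|\le\eta$ for $n\le N$, where $\omega_n=\alpha_NF(h_n)$ in (2.2).*

*Proof.* Functions of the form
$$G(h)=a_0+\sum_{k=1}^d\frac{a_k}{b_k-h},\qquad a_k\in\mathbb R,\quad b_k\in\mathbb R\setminus E,$$
approximate $F$ uniformly on $E$. Indeed, for a fixed $b\notin E$, polynomials in $1/(b-h)$ do so by the Weierstrass theorem, and each power of $1/(b-h)$ is, up to sign, a uniform limit of divided differences with respect to $b$. Fix $G$ with $\sup_E|F-G|\le\eta/8$.

Write $\alpha=\alpha_N$ and let $s,\sigma\in(0,1]$. Below, $C_1$ denotes constants depending only on $E,F,G$, and $C_2$ denotes constants that may also depend on $s$. For $1\le k\le d$, set
$$P_{00}=\alpha a_0,\quad P_{0k}=P_{k0}=\frac{\alpha a_k}{s},\quad P_{kk}=-\frac{\alpha a_k}{s^2}\Big(b_k+\frac{\gamma_m}{\Delta}\Big),\quad D_{kk}=\frac{\alpha a_k}{s^2\Delta},$$
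and let all other entries be zero. Then $Du=0$, $\|P\|\le C_2\sigma\sqrt\alpha$ and $\alpha\le\sigma^2$. Direct multiplication gives
$$(P+\gamma_nD)t_n=\alpha G(h_n)u,\qquad t_n:=\Big(1,\frac s{b_1-h_n},\dots,\frac s{b_d-h_n}\Big).$$
Since $\|(I+iP)^{-1}-(I-iP)\|\le\|P\|^2$, it follows that
$$\big\|(I+iP)^{-1}t_n-(I+i\gamma_nD)t_n+i\alpha G(h_n)u\big\|\le C_2\sigma^2\alpha.\tag{2.6}$$

For the first order in (2.4), put
$$\xi_n=(I+i\gamma_nD)t_n=(I-iP)t_n+i\alpha G(h_n)u.$$
For the second order, put $\xi_n=t_n$. In either case, (2.6) and $Du=0$ yield
$$\|V_n\xi_n-\xi_n+i\alpha G(h_n)u\|\le C_2\sigma^2\alpha.$$
The sequence $h_n$ is monotone, and each function $1/(b_k-h)$ is bounded and monotone on $E$. Hence
$$\max_{n\le N}\|\xi_n-u\|+\sum_{n<N}\|\xi_{n+1}-\xi_n\|\le C_1s+C_2\sigma^2.$$
Using $|\chi_n-1+i\omega_n|\le\omega_n^2$, we also obtain
$$\|V_n\xi_n-\chi_n\xi_n\|\le\alpha(\eta/8+C_1s+C_2\sigma^2).$$

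Choose first $s$ and then $\sigma$ so that $C_1s+C_2\sigma^2\le\eta/8$ in both estimates. Since $V_n$ is complex linear and nonexpansive and $\alpha\le\alpha_n$, the numbers $d_n=\|x_n-\zeta_n\xi_n\|$ satisfy
$$d_{n+1}\le(1-\lambda_n\alpha_n)d_n+\lambda_n\alpha_n\eta/2+\|\xi_{n+1}-\xi_n\|,\qquad d_0\le\eta/8.$$
Thus $d_n\le\eta/2+\eta/8$, and $\|x_n-\zeta_nu\|\le\eta$. □

## 3. Main results

The criterion consists of two conditions:

D1) $\inf_n\alpha_{n+\lceil1/\alpha_n\rceil}/\alpha_n>0$;

D2) the limits $\gamma_\infty^A,\gamma_\infty^B$ are finite, and $|\gamma_n^A-\gamma_\infty^A|+|\gamma_n^B-\gamma_\infty^B|=O(\sqrt{\alpha_n})$.

**Theorem 3.1.** *Assume* P1)–P3).

i) *If* D1) *and* D2) *hold, then $\Phi(\varepsilon)\le\exp(C\log^2(2/\varepsilon))$ for $0<\varepsilon\le1$. If also $c=0$, then $\Phi(\varepsilon)\le(2/\varepsilon)^C$. Here $C$ depends only on $c$, $\theta$ and the parameter sequences.*

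ii) *If* D1) *or* D2) *fails, then $\Phi(1/2)=\infty$. This remains true when only finite-dimensional problems with linear $A,B,S$, constant $f$, $T=I$ and $\delta=1$ are admitted.*

*Proof of* i). Fix a normalized problem. The constants $C$ below do not depend on the problem or on $\varepsilon$. Put
$$\mu=(1-c)\lambda,\qquad\Psi_n=\alpha_nf+(1-\alpha_n)V_n,\qquad g_n=|\gamma^A_{n+1}-\gamma_n^A|+|\gamma^B_{n+1}-\gamma_n^B|.$$
Write $\rho_n=\rho_{\gamma_n^A,\gamma_n^B}$ and $V=V_{\gamma_\infty^A,\gamma_\infty^B}$. The mapping $\Psi_n$ is a contraction of $K$ with coefficient $1-(1-c)\alpha_n$.

First, we study comparison sequences. Let $y_m\in K$ and $y_{n+1}=\beta_ny_n+\lambda_n\Psi_ny_n$ for $n\ge m$. Then
$$\|x_n-y_n\|\le2\prod_{i=m}^{n-1}(1-\mu\alpha_i).\tag{3.1}$$
Set $v_n=\|y_n-\Psi_ny_n\|$. We have $\|y_{n+1}-y_n\|\le v_n$ and
$$\|y_{n+1}-\Psi_ny_{n+1}\|\le\beta_nv_n+(1-(1-c)\alpha_n)\lambda_nv_n\le(1-\mu\alpha_n)v_n.$$
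Lemma 2.1 therefore gives
$$v_{n+1}\le(1-\mu\alpha_n)v_n+2(\alpha_n-\alpha_{n+1})+Cg_n\rho_{n+1}(y_{n+1}),\tag{3.2}$$
together with $\rho_n(y_n)^2\le C(v_n+\alpha_n)$. Neither (3.1) nor (3.2) uses D1) or D2).

Suppose that $y_m$ is the fixed point of $\Psi_m$, or that $m=0$. In both cases $v_m\le C\alpha_m$. By P1) and D2), $\sum_{n\ge m}g_n\le C\sqrt{\alpha_m}$. So the finite number $v^*=\sup_{n\geq m}v_n$ satisfies
$$v^*\le C\alpha_m+C\sqrt{\alpha_m(v^*+\alpha_m)},$$
whence $v^*\le C\alpha_m$. Summing (3.2), and using Lemma 2.1 ii) once more, we get
$$\sum_{n\ge m}\alpha_nv_n\le C\alpha_m,\qquad\|y_n-Vy_n\|\le C\alpha_m\quad(n\ge m).\tag{3.3}$$

Next, we divide the indices into levels. Let $\eta\in(0,1)$ and $Q\ge\eta^{-2}$. For $k\geq0$, put
$$m_k=\min\{n:\alpha_n\le Q^{-k}\},\qquad I_k=[m_k,m_{k+1}).$$
Take $\kappa\le\alpha_0$ in Lemma 2.3, so that $\alpha_{m_k}\ge\kappa Q^{-k}$. By that lemma, we can choose $Q\le C\eta^{-C}$ such that
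$$\prod_{i=m_{k-1}}^{m_k-1}(1-\mu\alpha_i)\le\eta\qquad(k\ge1).\tag{3.4}$$
For the level $I_k$ with $k\ge1$, start $y_n$ at time $m=m_{k-1}$ from the fixed point of $\Psi_m$. For $I_0$, take $y_n=x_n$. By (3.1), (3.3) and (3.4),
$$\|x_n-y_n\|\le2\eta\quad(n\in I_k),\qquad\sum_{n\in I_k}\|y_{n+1}-y_n\|\le CQ^2.$$
Hence every level splits into at most $CQ^2/\eta$ intervals on which $\{x_n\}$ has diameter at most $5\eta$.

Now we show that most levels need no subdivision, by comparison with Browder's approximants as in Shioji and Takahashi [14]. Let $z_j$ be the points of Lemma 2.2 for $t_j=Q^{-j}$. Fix $k\ge3$, write $z'=z_{k-2}$ and $z=z_{k+2}$, and suppose that $\|z-z'\|\le\eta$. The monotonicity of $I-V$ and (3.3) give
$$\frac{t_{k-2}}{1-t_{k-2}}\langle f(z')-z',y_n-z'\rangle\le\langle y_n-Vy_n,y_n-z'\rangle\le CQ^{1-k}.$$
It follows that
$$\langle f(z)-z,y_n-z\rangle\le C\eta\qquad(n\ge m_{k-1}).\tag{3.5}$$
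Also $\|z-Vz\|\le2Q^{-k-2}$. For $n<m_{k+1}$ we have $\alpha_n>Q^{-k-1}$, so Lemma 2.1 and D2) yield
$$\|V_nz-z\|\le2Q^{-k-2}+C\sqrt{\alpha_nQ^{-k-2}}\le C\eta\alpha_n.\tag{3.6}$$
Using $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, (3.5) and (3.6), we obtain for $m_{k-1}\le n<m_{k+1}$
$$\begin{aligned}\|y_{n+1}-z\|^2&\le(1-(1-c)\lambda_n\alpha_n)\|y_n-z\|^2+2\lambda_n\langle\Psi_nz-z,y_{n+1}-z\rangle\\&\le(1-(1-c)\lambda_n\alpha_n)\|y_n-z\|^2+C\lambda_n\alpha_n\eta.\end{aligned}$$
With (3.4), this proves
$$\|x_n-z_{k+2}\|\le C\sqrt\eta\qquad(n\in I_k).\tag{3.7}$$

Finally, take the partition from Lemma 2.2. For each of its intervals $J$, merge the levels $I_k$ with $\{k-2,\dots,k+2\}\subset J$. By (3.7), $\{x_n\}$ has diameter at most $C\sqrt\eta$ on the merged interval. At most $4\Lambda(\eta)+1$ levels remain. Altogether, the indices split into at most $C\Lambda(\eta)Q^2/\eta$ intervals on which the diameter is at most $C\sqrt\eta$.

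Take $\eta$ to be a small enough multiple of $\varepsilon^2$. Every fluctuation of size $\varepsilon$ then crosses a boundary between these intervals, and different fluctuations cross different boundaries. Both bounds follow from the formula for $\Lambda$.

*Proof of* ii). Let $\{\gamma_n\}$ be one of the two sequences of resolvent parameters, chosen to violate D2) if D2) fails. We construct test sequences, in both orders (2.4), with arbitrarily many fluctuations of size $1/2$. This suffices. Indeed, let the operator with parameter $\gamma_n$ be $iD$, let the other operator be zero, and put $S=(I+iP)^{-1}$, $T=I$, $\delta=1$ and $f\equiv x_0=u$. This problem is normalized with $p=0$, and (1.1) is the test sequence of the first order.

*Case 1:* D1) *fails.* Along a sequence of indices $n\to\infty$, we have $\alpha_m/\alpha_n\to0$, where $m=n+\lceil1/\alpha_n\rceil$. Take $d=0$, $D=0$ and $P=\omega:=\alpha_n/40$. The test sequence is then (2.2) with $\omega_j\equiv\omega$, and
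$$|\zeta_{j+1}-1|\le(1-\lambda_j\alpha_j)|\zeta_j-1|+\lambda_j\omega.$$
This gives $|\zeta_n-1|\le1/40$ and then $|\zeta_m-1|\le3/40$. Fix $M>0$ and put $N=m+\lceil M/\omega\rceil$. Since $(N-m)(\alpha_m+\omega^2)\to0$, Lemma 2.4 eventually gives $\lfloor\lambda M/4\rfloor$ fluctuations of size $1$.

From now on, D1) holds with a constant $\kappa\in(0,1)$, and D2) fails. Put
$$n^+=n+\Big\lceil\frac1{20\alpha_n}\Big\rceil,\qquad\ell(n)=|\log\gamma_{n^+}-\log\gamma_n|.$$
Then
$$\alpha_{n^+}\ge\kappa\alpha_n,\qquad\frac\kappa{20}\le\sum_{j=n}^{n^+-1}\alpha_j\le\frac1{20}+\alpha_n.\tag{3.8}$$

*Case 2: $\ell(n)/\sqrt{\alpha_n}$ is unbounded.* We claim that there are a half-line $E$, a number $h_*>0$, and a sequence of indices $m\to\infty$ with associated numbers $\Delta$, such that the following holds for $N=(m^+)^+$. Condition (2.5) is eventually satisfied for every $\sigma>0$, and
$$h_n\le0\quad(n\le m),\qquad h_n\ge h_*\quad(m^+\le n\le N).$$

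If $\limsup\ell(n)>0$, then $\gamma_n$ increases to infinity. Choose $h_*>0$ and infinitely many $m$ with $\ell(m)\ge h_*$, and take $\Delta=\gamma_m$ and $E=[-1,\infty)$.

If $\ell(n)\to0$, start from an index $n$ at which $\ell(n)/\sqrt{\alpha_n}$ is large, and replace $n$ by $n^+$ as long as $\ell(n^+)>\ell(n)$. The process stops and does not decrease the ratio. We obtain indices $m\to\infty$ with $\ell(m^+)\le\ell(m)$ and $\ell(m)/\sqrt{\alpha_m}\to\infty$. Take $\Delta=\gamma_N-\gamma_m$ and $E=(-\infty,1]$. Then
$$\frac{|\Delta|}{\gamma_m}\ge(1-o(1))\ell(m),\qquad h_{m^+}=(1+o(1))\frac{\ell(m)}{\ell(m)+\ell(m^+)},$$
so the claim holds with $h_*=1/3$.

Fix $M>0$. Put $F(h)=M\min\{1,\max\{0,h/h_*\}\}$ and $\omega_n=\alpha_NF(h_n)$. Then $\zeta_m=1$, and (3.8) gives
$$2\sum_{n=m}^{N-1}(\alpha_n+\omega_n^2)\le\frac15+o(1),\qquad\sum_{n=m}^{N-1}\omega_n\ge\frac{\kappa M}{20}.$$
For large $m$, Lemma 2.4 and Lemma 2.5 with $\eta=1/4$ provide test sequences with $\lfloor\lambda\kappa M/80\rfloor$ fluctuations of size $1/2$.

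*Case 3: $\ell(n)\le L\sqrt{\alpha_n}$ for some $L>0$ and all $n$.* Let $N=N(m)$ be the first index with $\alpha_N\le\alpha_m/4$. Then $\alpha_N\ge\kappa\alpha_m/4$. If $|\log\gamma_N-\log\gamma_m|$ were $O(\sqrt{\alpha_m})$, then iterating $m\mapsto N(m)$ and summing a geometric series would give D2) for $\{\gamma_n\}$. Hence, along a sequence $m\to\infty$,
$$w_m:=\min\{1,|\log\gamma_N-\log\gamma_m|\}\quad\text{satisfies}\quad w_m/\sqrt{\alpha_m}\to\infty.$$

Take $\Delta=\gamma_N-\gamma_m$ and $E=(-\infty,1]$. Since $|\Delta|\ge\frac12w_m\max\{\gamma_m,\gamma_N\}$, condition (2.5) is eventually satisfied for every $\sigma>0$. On $[m,N]$, the numbers $h_n$ increase from $0$ to $1$. Between $n$ and $\min\{n^+,N\}$ they increase by at most $2L\sqrt{\alpha_m}/w_m=o(1)$. Consequently, for each fixed nondegenerate closed interval $Y\subset(0,1)$, the indices with $h_n\in Y$ form an interval $[n',n'']$, and by (3.8)
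$$\Sigma:=\sum_{n=n'}^{n''-1}\lambda_n\alpha_n\to\infty\qquad(m\to\infty).$$

Fix $2k$ disjoint such intervals $Y_1<\dots<Y_{2k}$. Let $F$ be continuous and compactly supported, equal to $0$ on the odd intervals and to $200/\kappa$ on the even ones. Put $\omega_n=\alpha_NF(h_n)$.

On an odd interval, $|\zeta_{n''}-1|\le2e^{-\Sigma}\le1/8$ for large $m$. On an even interval, $\chi_n$ has a constant value $\chi$ with $|\chi-1|\ge25\alpha_m$ for large $m$. If $\operatorname{Re}\zeta_n\ge1/8$ held throughout this interval, summation of (2.3) would give
$$\frac{25}8\Sigma\le|\chi-1|\,\Big|\sum_{n=n'}^{n''-1}\lambda_n\zeta_n\Big|\le2+2\Sigma,$$
which is false for large $m$. So $\operatorname{Re}\zeta_n<1/8$ at some index of each even interval. Thus $\zeta_0,\dots,\zeta_N$ has $k$ fluctuations of size $3/4$. Lemma 2.5 with $\eta=1/8$ finishes the proof. □

The dimension in part ii) may grow with the number of fluctuations. For the power-law parameters below, dimension three is enough, and we can find the exact growth. The example is a discrete form of a spin passing through resonance, as studied by Majorana [12] and Zener [18]. No result from that theory is needed.

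**Theorem 3.2.** *Let $\alpha_n=1/(n+1)$ and $\beta_n\equiv\beta\in[0,1)$. Let one resolvent parameter be a positive constant and the other be $\gamma_n=1+(n+1)^{-q}$, where $0<q<1/2$. There is an absolute constant $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$ and all large $N$,*
$$C^{-1}N^{1/2-q}\le\Phi_N(\varepsilon)\le CN^{1/2-q},$$
*where $C$ does not depend on $N$. The lower bound is attained by problems in $\mathbb R^3$, depending on $N$, with linear $A,B,S$ and constant $f$.*

*Proof.* First, we prove the upper bound. Here the constants may depend on $\varepsilon$. For a large integer $M$, start a comparison sequence $y_n$ from the fixed point of $\Psi_m$ at time $m=\lfloor tM\rfloor$. By (3.1), a sufficiently small fixed $t>0$ gives $\|x_n-y_n\|\le\varepsilon/4$ for $n\ge M$. Convexity and Lemma 2.1 i) give
$$\|y_{n+1}-p\|^2\le\|y_n-p\|^2+\alpha_n-\lambda(1-\alpha_n)(2-\theta)\rho_n(y_n)^2,$$
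so $\sum_{n=m+1}^{2M}\rho_n(y_n)^2\le C$. Also $\sum_{n\ge m}g_n^2\le CM^{-1-2q}$. Summing (3.2) and applying the Cauchy–Schwarz inequality, we get
$$\sum_{n=M}^{2M-1}\|y_{n+1}-y_n\|\le2M\sum_{n=m}^{2M-1}\alpha_nv_n\le CM^{1/2-q}.$$
Thus $[M,2M]$ contains at most $CM^{1/2-q}$ fluctuations of $\{x_n\}$ of size $\varepsilon$. Sum over the powers of two $M\le N$, allowing one further fluctuation across each of them.

Next, we construct the example. Since $|\int_{-L}^Le^{it^2/2}dt|\to\sqrt{2\pi}$ as $L\to\infty$, we can fix $L\ge100$ for which this modulus exceeds $2$. Put $s=1/(100L^2)$, and let $\eta>0$ be a small constant to be chosen. Set
$$m=\lfloor N/3\rfloor,\qquad D=\eta m^{-1/2},\qquad\tau=(\lambda qDm^{-1-q})^{-1/2}.$$
Then $\sqrt m=o(\tau)$ and $\tau=o(m)$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and write $[a]x=a\times x$. Let the operator with parameter $\gamma_n$ be $-D[e_3]$, let the other operator be zero, and put
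$$S=\Big(I-\frac s{\lambda\tau}[e_1]+D\gamma_m[e_3]\Big)^{-1},\qquad T=I,\qquad\delta=1,\qquad f\equiv x_0=e_3.$$
This problem is normalized with $p=0$. For large $m$, we have $\lambda(V_n-I)=[a_n]+O(D^2)$ and $\|a_n\|=O(D)$, with absolute constants, where
$$a_n=\frac s\tau e_1+\varphi_ne_3,\qquad\varphi_n=\lambda D(\gamma_n-\gamma_m).$$
Let $R_n=\exp[a_n]$, a rotation about $a_n$, and define
$$y_0=e_3,\qquad y_{n+1}=\lambda\alpha_ne_3+(1-\lambda\alpha_n)R_ny_n.$$
On the unit ball, the nonexpansive steps defining $x_n$ and $y_n$ differ by $O(D^2+\alpha_nD)$. Hence $\|x_n-y_n\|=O(\eta^2)+o(1)$ for $n\le3m$. Fix $\eta$ so that this is at most $s/24$ for large $m$. Write $y_n=(w_n,h_n)\in\mathbb C\times\mathbb R$.

The sequence $\varphi_n$ decreases, and
$$\varphi_n=-(1+o(1))(n-m)/\tau^2\qquad(n_-\le n\le n_+),\qquad n_\pm:=m\pm\lceil L\tau\rceil.\tag{3.9}$$
On each of the ranges $n\le n_-$ and $n\ge n_+$, the vectors $b_n=a_n/\varphi_n$ lie within $2s/L$ of $e_3$ and have total variation at most $2s/L$. Since $R_nb_n=b_n$,
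$$\|y_{n+1}-b_n\|\le(1-\lambda\alpha_n)\|y_n-b_n\|+2\lambda\alpha_ns/L.$$
Induction gives $\|y_n-b_n\|\le4s/L$ for $n\le n_-$. In particular, $\|y_{n_-}-e_3\|\le6s/L$.

For $n_-\le n<n_+$, we have $\|R_ne_3-e_3\|\le s/\tau$. Therefore $|h_n-1|\le\|y_n-e_3\|\le9Ls$ on this range. Expanding $R_n$ gives, uniformly on this range,
$$w_{n+1}=e^{i\varphi_n}w_n-i\frac s\tau h_n+o(1/\tau).$$
We solve this recursion and use (3.9) to pass from a Riemann sum to an integral. For large $m$,
$$|w_{n_+}|\ge s\Big|\int_{-L}^Le^{it^2/2}dt\Big|-\frac{6s}L-27L^2s^2-o(1)\ge s.$$

Finally, we show that this transverse component persists and rotates. For $n\ge n_+$, let $\Pi_n$ be the orthogonal projection onto $b_n^\perp$. It commutes with $R_n$, it is within $2s/L$ of the projection onto $e_3^\perp$, and $\|\Pi_{n+1}-\Pi_n\|\le\|b_{n+1}-b_n\|$. Thus
$$\|\Pi_{n+1}y_{n+1}\|\ge(1-\alpha_n)\|\Pi_ny_n\|-2\alpha_ns/L-\|b_{n+1}-b_n\|.$$
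Since $\prod_{n=m}^{3m-1}(1-\alpha_n)=1/3$ and $\sum_{n=m}^{3m-1}\alpha_n\le2$, we conclude that
$$|w_n|\ge s/3-9s/L\ge s/5\qquad(n_+\le n\le3m).$$

On $[2m,3m]$, the numbers $\varphi_n$ are negative and of exact order $m^{-1/2-q}$. Each of $1/\tau$, $\alpha_n$ and $\|a_n\|^2$ is $o(|\varphi_n|)$ there, so
$$w_{n+1}=e^{i\varphi_n}w_n+o(|\varphi_n|).$$
This range contains at least $C^{-1}m^{1/2-q}$ consecutive intervals on which $\sum|\varphi_n|=\pi+o(1)$. Over each of them, $w_n$ changes to its negative up to an error $o(1)$. Hence $y_n$ moves by at least $s/3$, and $x_n$ by at least $s/4$. Take $\varepsilon_0=s/4$. □

When the criterion fails, a single problem already exceeds any proposed bound.

**Corollary 3.1.** *Assume* P1)–P3), *and suppose that* D1) *or* D2) *fails. Let $\Theta:(0,1/4]\to(0,\infty)$ be nonincreasing. Then there is a normalized problem in a separable Hilbert space, with linear $A,B,S$ and constant $f$, whose iterates have at least $\Theta(\varepsilon)$ fluctuations of size $\varepsilon$ for every $\varepsilon\in(0,1/4]$.*

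*Proof.* For $k\ge1$, take a problem from the proof of Theorem 3.1 ii), with unit anchor $u_k$, that has at least $\Theta(2^{-k-2})$ fluctuations of size $1/2$. Form the orthogonal direct sum, with anchor and initial point $(2^{-k}u_k)_{k\geq1}$. The direct sums of the monotone operators, on their natural domains, are maximal monotone, and the iteration acts componentwise. The $k$th component proves the assertion for $2^{-k-2}<\varepsilon\le2^{-k-1}$. □

## 4. Applications

In this section P1)–P3) remain in force. A class of problems *has uniform fluctuation bounds* if, for each $\varepsilon>0$, the number of fluctuations of size $\varepsilon$ is bounded over its normalized members.

**4.1. Split common null point problem.** The threshold is present even without the fixed point constraint, that is, for the method of [17, Corollary 3.1].

**Theorem 4.1.** *Suppose that one of the two resolvent parameters is constant. The class of problems with $S=I$ has uniform fluctuation bounds if and only if* D1) *and* D2) *hold.*

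*Proof.* Sufficiency follows from Theorem 3.1 i). For necessity, let $\bar\gamma$ be the constant parameter and let $\gamma_n$ be the other one. Take the corresponding operators to be $iP/\bar\gamma$ and $iD$, with $T=I$, $\delta=1$ and $f\equiv x_0=u$. Then (1.1) is a test sequence in one of the orders (2.4). The proof of Theorem 3.1 ii) covers both orders. □

**4.2. Split equilibrium and split variational inequality problems.** In [17, Sections 4.3 and 4.4], these problems are reduced to the case $S=I$ by means of the maximal monotone operators of [16] and [13]. Conversely, every skew matrix $M$ arises in both ways on the whole space: from the bifunction $(x,y)\mapsto\langle Mx,y-x\rangle$, and from the variational inequality for $M$. The examples in Theorem 4.1 use only skew matrices, so we obtain the following.

**Theorem 4.2.** *Suppose that one of the two resolvent parameters is constant. Each of these two classes has uniform fluctuation bounds if and only if* D1) *and* D2) *hold.*

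**4.3. Split feasibility problem.** Here $A$ and $B$ are the normal cone operators of nonempty closed convex sets.

**Theorem 4.3.** *The class of split feasibility problems with an arbitrary nonexpansive mapping $S$ has uniform fluctuation bounds if and only if* D1) *holds.*

*Proof.* The resolvents are metric projections and do not depend on their parameters. So Theorem 3.1 i) applies with constant parameters. The example in Case 1 of its proof has $A=B=0$, which is the normal cone operator of the whole space. □

## 5. Examples

In both examples, $\beta_n=1/2$ and $\gamma_n^B=1$. Every choice below satisfies the parameter conditions of [17].

**Example 5.1.** Let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$. Then D1) holds with $\kappa=1/2$. For $\gamma_n^A=1+(n+1)^{-q}$ with $q>0$, uniform fluctuation bounds exist exactly when $q\ge a/2$. They do not exist for $\gamma_n^A=\log(n+2)$ or for $\gamma_n^A=\sqrt{n+1}$.

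Up to a shift of the index, the experiments in [17] use $a=1$ and $\gamma_n^A=1$, and this choice admits uniform bounds. If $\gamma_n^A$ is replaced by $1+(n+1)^{-1/4}$, the worst-case number of fluctuations of size $\varepsilon_0$ in $N$ steps has order $N^{1/4}$.

**Example 5.2.** Let $\alpha_n=1/((n+2)\log(n+2))$. The ratio in D1) is asymptotic to $1/\log n$. Hence there is no uniform fluctuation bound, even for $\gamma_n^A=1$ and problems in the plane.
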